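\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\RS}{\mathbb{R}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KK}{\mathcal{K}}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{False Limits of the Cayley Transform Method for Inverse Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a convergent run of the Cayley transform method must solve
the inverse eigenvalue problem, when the given eigenvalues are distinct.
It need not, even though the Rayleigh quotients converge to the given
eigenvalues. We prove that such a false limit requires skew-symmetric
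corrections whose norms have lower limit at least $\sqrt2$, and we classify
the false limits at this threshold by orthogonal complex structures. For
every order $n\ge3$, the method converges to false limits on an open set
of solvable problems and starting points. For an open set of Toeplitz
problems of order three and starting points, so does the backtracking
method of Ling and Xu with exact inner solves and decrease parameter at
most $1/2$. Replacing the Cayley transform by a polar factor removes all
false limits.
\end{abstract}

\section{Introduction}

Let $n\ge2$, let $A_0,A_1,\dots,A_n$ be real symmetric $n\times n$
matrices, and put
\[
A(c)=A_0+\sum_{j=1}^n c_jA_j,\qquad c\in\RS^n .
\]
Write $\lambda(B)$ for the vector of eigenvalues of a symmetric matrix $B$
in increasing order, and $\lambda(c)$ for $\lambda(A(c))$. Given
$\lambda^*\in\RS^n$, the inverse eigenvalue problem (IEP) asks for a vector
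$c$ with $\lambda(c)=\lambda^*$. The inverse Toeplitz problem and
discretized inverse Sturm--Liouville problems have this form; see
\cite{ChuGolub}. Throughout the paper we assume that
$\lambda_1^*<\dots<\lambda_n^*$.

Newton's method for the IEP needs an eigendecomposition at every step. The
Cayley transform method of Friedland, Nocedal and Overton
\cite[Method III]{FNO} avoids this by carrying an orthogonal matrix $P_k$
of approximate eigenvectors, which it updates with a skew-symmetric
correction $Y_k$. Its local convergence is well understood \cite{FNO,CBM},
as is that of its inexact \cite{BCM} and Ulm-like \cite{ShenLi} versions.
Ling and Xu \cite{LingXu} combined it with the backtracking of Eisenstat
and Walker \cite{EW}, measuring progress by the distance from $\lambda^*$
to the vector $\rho^k$ of Rayleigh quotients. Other global methods measure
the residual of a full matrix equation instead. Examples are the Riemannian
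Newton method of Zhao, Bai and Jin \cite{ZBJ} for nonnegative matrices, and
the recent method of Yu, Wang, Shen and Li \cite{YWSL} for singular values,
which also bounds the size of the skew-symmetric corrections.

The merit function of \cite{LingXu} raises a basic question. If the
iterates $c^k$ converge and $\rho^k\to\lambda^*$, is the limit a solution?
When the Jacobian equations are solved exactly and no damping is used,
$\rho^k\to\lambda^*$ follows from the convergence of $c^k$. We are then
simply asking whether the method shares a familiar property of Newton's
method, namely that its limits are zeros. We have not found this question
in the literature. Attracting cycles of root-finding methods are well known
(see \cite{RSS} and its references), but there the failure shows in the
iterates, which do not converge.

The purpose of this paper is to show that the answer is negative, and to
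describe the \emph{false limits} that occur. We prove the following.
\begin{enumerate}
\item Convergence to a false limit forces $\liminf\|Y_k\|\ge\sqrt2$, and
the constant is sharp. Moreover, $\|Y_k\|\to\sqrt2$ if and only if
$P_{k+2}-P_k\to0$, and we determine all false limits of this kind
(Theorem~\ref{th:limits}). The simplest have the given spectrum with the
distance between two eigenvalues tripled. The spectra of the false limits
of this kind fill an open part of the hyperplane of prescribed trace
exactly when $n$ is even and $n\ge6$ (Theorem~\ref{th:size}).
\item For every $n\ge3$, the exact undamped method converges to false
limits on an open set of solvable problems and starting points
(Theorem~\ref{th:attract}).
\item For an open set of Toeplitz problems of order three and starting
points, the backtracking algorithm of \cite{LingXu}, with exact inner solves
and decrease parameter at most $1/2$, converges only linearly, and to a
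false limit with invertible Jacobian (Theorem~\ref{th:back}). Hence
\cite[Theorem 3.1]{LingXu} does not hold as stated.
\item If the Cayley transform is replaced by the polar factor of $I+Y_k$,
there are no false limits. Small residuals in the Rayleigh quotients and in
the Jacobian equation then bound the true eigenvalue error, with no
assumption on the Jacobian (Theorem~\ref{th:polar}).
\end{enumerate}
For $n=2$ the classification in item 1 covers all false limits. For
$n\ge3$ we do not know whether false limits can also be reached without
$P_{k+2}-P_k\to0$.

The rest of the paper is arranged as follows. Section 2 recalls the
method. Section 3 analyzes its possible limits, and Section 4 proves that
false limits can attract. The modified method is studied in Section 5, and
Section 6 contains two examples.

\section{The Cayley Transform Method}

In this section, we fix the notation and describe the sequences to be
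studied. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the
Frobenius norm, $e_i$ for the coordinate vectors, and $[X,Y]=XY-YX$. Put
\[
\Lambda=\diag(\lambda^*),\qquad g=\min_i(\lambda^*_{i+1}-\lambda^*_i).
\]
Since $[Y,\Lambda]_{ij}=(\lambda_j^*-\lambda_i^*)Y_{ij}$, the map
$Y\mapsto[Y,\Lambda]$ is a bijection from the skew-symmetric matrices onto
the symmetric matrices with zero diagonal. The nonzero eigenvalues of a
real skew-symmetric $Y$ come in conjugate pairs, so
\begin{equation}\label{eq:gap}
\|[Y,\Lambda]\|_F^2\ge g^2\|Y\|_F^2\ge 2g^2\|Y\|^2 .
\end{equation}
For an orthogonal matrix $P=[p_1,\dots,p_n]$, define $J(P)$ by
$[J(P)]_{ij}=p_i^\top A_jp_i$. If $A(c)$ has simple eigenvalues, the
Jacobian of $\lambda(\cdot)$ at $c$ is $J(c):=J(Q)$, where $Q$ is an
orthogonal matrix of eigenvectors of $A(c)$, ordered by increasing
eigenvalues. We call such a $Q$ an \emph{eigenframe}.

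A \emph{Cayley sequence} is a sequence of vectors $c^k$ and orthogonal
matrices $P_k$ such that
\begin{align}
P_k^\top A(c^{k+1})P_k&=\Lambda+[Y_k,\Lambda]+\diag(r^k),\label{eq:step}\\
P_{k+1}&=P_kU(Y_k),\label{eq:update}
\end{align}
where \eqref{eq:step} defines the skew-symmetric matrix $Y_k$ and the
vector $r^k$, and
\begin{equation}\label{eq:cayley}
U(Y)=(I+\tfrac12Y)(I-\tfrac12Y)^{-1}.
\end{equation}
Let $\rho^k$ be the vector of diagonal entries of $P_k^\top A(c^k)P_k$.
Then
\begin{equation}\label{eq:res}
r^k=\rho^k-\lambda^*+J(P_k)(c^{k+1}-c^k)
\end{equation}
is the residual of the approximate Jacobian equation. The sequence is
\emph{exact} if $r^k=0$ for all $k$. As long as the matrices $J(P_k)$ are
invertible, $P_0$ determines exactly one exact sequence $c^1,c^2,\dots$.
This is the method of \cite{FNO}, where $P_0$ is an eigenframe of $A(c^0)$.
Changing the signs of columns of $P_0$ does not affect the vectors $c^k$.

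Algorithm 2.1 of \cite{LingXu} also produces Cayley sequences. It solves
the Jacobian equation with relative residual at most
$\overline\eta_k\in[0,1)$, obtaining a step $\Delta c$, and tries the points
$c^k+\theta\Delta c$, beginning with $\theta=1$. For each trial point it
forms the correction, the new orthogonal matrix and the Rayleigh quotients
$\rho^+$ as above. The point is accepted if
\begin{equation}\label{eq:test}
\|\rho^+-\lambda^*\|\le\bigl(1-\xi\theta(1-\overline\eta_k)\bigr)
\|\rho^k-\lambda^*\|,
\end{equation}
where $\xi\in(0,1)$ is the decrease parameter. Otherwise $\theta$ is
multiplied by a factor in $[\theta_{\min},\theta_{\max}]\subset(0,1)$. In
this algorithm $\|r^k\|\le\|\rho^k-\lambda^*\|$.

We call $\bar c$ a \emph{false limit} of a Cayley sequence if
\[
c^k\to\bar c,\qquad \rho^k\to\lambda^*,\qquad \lambda(\bar c)\ne\lambda^*.
\]
The matrices $J(P)$ are uniformly bounded. So, by \eqref{eq:res}, when
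$c^k$ converges we have $\rho^k\to\lambda^*$ if and only if $r^k\to0$. In
particular, the second condition is automatic for convergent exact
sequences.

\section{Analysis of the Limits}

In this section, we determine where a Cayley sequence can converge. For a
skew-symmetric $Y$, set
\[
\Phi(Y)=\tr\bigl(\Lambda\,U(Y)^\top(\Lambda+[Y,\Lambda])U(Y)\bigr)-\tr\Lambda^2 .
\]
By \eqref{eq:step} and \eqref{eq:update},
\[
(\lambda^*)^\top(\rho^{k+1}-\lambda^*)=\Phi(Y_k)
+\tr\bigl(\Lambda U(Y_k)^\top\diag(r^k)U(Y_k)\bigr).
\]
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:eps}
|\Phi(Y_k)|\le\varepsilon_k:=\|\lambda^*\|
\bigl(\|\rho^{k+1}-\lambda^*\|+\|r^k\|\bigr).
\end{equation}
To evaluate $\Phi$, choose an orthonormal basis $u_1,\dots,u_n$ of
$\mathbb C^n$ with $Yu_j=\mi y_ju_j$, $y_j\in\RS$, and put
\[
m_{jl}=u_j^*\Lambda u_l,\qquad d_{jl}=y_j-y_l .
\]
In this basis $[Y,\Lambda]$ has entries $\mi d_{jl}m_{jl}$. If
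$U(Y)u_j=\zeta_ju_j$, then $U(Y)^\top(\Lambda+[Y,\Lambda])U(Y)$ has entries
$\bar\zeta_j\zeta_l(1+\mi d_{jl})m_{jl}$. Hence
\begin{align}
\|[Y,\Lambda]\|_F^2&=\sum_{j,l}d_{jl}^2|m_{jl}|^2,\label{eq:norm}\\
\Phi(Y)&=\sum_{j,l}\Bigl(\re\bigl(\bar\zeta_j\zeta_l(1+\mi d_{jl})\bigr)-1\Bigr)
|m_{jl}|^2.\label{eq:general}
\end{align}

The next lemma shows where the number $\sqrt2$ comes from.

\begin{lemma}\label{lem:phi}
For the Cayley transform \eqref{eq:cayley},
\[
\Phi(Y)=\sum_{j,l}\frac{4(2+y_jy_l)}{(4+y_j^2)(4+y_l^2)}\,d_{jl}^2|m_{jl}|^2 .
\]
\end{lemma}

\begin{proof}
Here $\zeta_j=(2+\mi y_j)/(2-\mi y_j)$. With $h=4+y_jy_l$ and $d=d_{jl}$,
\begin{equation}\label{eq:zeta}
\bar\zeta_j\zeta_l=\frac{h-2\mi d}{h+2\mi d},\qquad
h^2+4d^2=(4+y_j^2)(4+y_l^2).
\end{equation}
Since $\re\bigl((h-2\mi d)^2(1+\mi d)\bigr)-(h^2+4d^2)=4d^2(h-2)$, the
formula follows from \eqref{eq:general}.
\end{proof}

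Let $\KK$ be the set of real skew-symmetric matrices $K$ for which $-K^2$
is diagonal with entries $0$ or $1$. Thus $K$ is an orthogonal complex
structure on a coordinate subspace, extended by zero. For $K\in\KK$, put
\[
N(K)=\Lambda-K^2\Lambda+K\Lambda K .
\]
We also write $\gamma=\arccos\frac13$, so that
$3\me^{\mi\gamma}=1+2\sqrt2\,\mi$.

\begin{lemma}\label{lem:class}
For a real skew-symmetric $Y$, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $Y=\sqrt2K$ with $K\in\KK$;
\item[\rm(b)] $U(Y)^\top(\Lambda+[Y,\Lambda])U(Y)=\Lambda-[Y,\Lambda]$;
\item[\rm(c)] $\|Y\|\le\sqrt2$ and $\Phi(Y)=0$.
\end{enumerate}
In this case $\Lambda+[Y,\Lambda]$ is orthogonally similar to $N(K)$.
\end{lemma}

\begin{proof}
Consider the condition
\begin{equation}\label{eq:star}
d_{jl}(2+y_jy_l)m_{jl}=0\quad\text{for all }j,l .
\end{equation}
By \eqref{eq:zeta}, (b) says that
$(h-2\mi d)(1+\mi d)m_{jl}=(h+2\mi d)(1-\mi d)m_{jl}$ for all $j,l$. This is
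\eqref{eq:star}. If (c) holds, the terms in Lemma~\ref{lem:phi} are
nonnegative and so vanish, which again gives \eqref{eq:star}. If (a) holds,
then all $y_j$ lie in $\{0,\pm\sqrt2\}$, and $\Lambda$ preserves $\ker Y$
and its orthogonal complement. So \eqref{eq:star} holds, and (c) follows
from Lemma~\ref{lem:phi}.

It remains to deduce (a) from \eqref{eq:star}. Let $E_y=\ker(Y-\mi yI)$. By
\eqref{eq:star}, $\Lambda$ preserves $E_0$, and it preserves
$E_y\oplus E_{-2/y}$ for every real $y\ne0$. Since $\Lambda$ has distinct
diagonal entries, these spaces are spanned by coordinate vectors. They are
therefore closed under complex conjugation, which maps $E_y$ onto $E_{-y}$.
If $y\neq0$ and $E_y\ne\{0\}$, it follows that $-y=-2/y$, that is, $y^2=2$.
Thus $-Y^2/2$ is the orthogonal projection onto the coordinate subspace
$E_0^\perp$, and (a) holds.

For the last assertion, note that both matrices equal $\Lambda$ on
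$\ker K$. So we may restrict to its orthogonal complement, where $K^2=-I$.
The matrices $\Lambda_\pm=\frac12(\Lambda\mp K\Lambda K)$ commute and
anticommute with $K$, respectively. Hence
\[
\Lambda+\sqrt2[K,\Lambda]=\Lambda_++(I+2\sqrt2K)\Lambda_-
=\me^{\gamma K/2}(\Lambda_++3\Lambda_-)\me^{-\gamma K/2},
\]
and $\Lambda_++3\Lambda_-=2\Lambda+K\Lambda K=N(K)$.
\end{proof}

We can now state the main result on limits.

\begin{theorem}\label{th:limits}
Let $\bar c$ be a false limit of a Cayley sequence.
\begin{enumerate}
\item[\rm(i)] We have $\liminf\|Y_k\|\ge\sqrt2$ and
$\|A(\bar c)\|_F^2\ge\|\lambda^*\|^2+4g^2$.
\item[\rm(ii)] We have $\|Y_k\|\to\sqrt2$ if and only if
$P_{k+2}-P_k\to0$. In this case, which always occurs when $n=2$,
\begin{equation}\label{eq:false}
\lambda(\bar c)=\lambda(N(K))\quad\text{for some }K\in\KK\setminus\{0\}.
\end{equation}
\end{enumerate}
Conversely, every $\bar c$ satisfying \eqref{eq:false} is a false limit of
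an exact Cayley sequence with
\[
c^k=\bar c,\qquad\rho^k=\lambda^*,\qquad P_{k+2}=P_k,\qquad
Y_k=(-1)^k\sqrt2K\qquad\text{for all }k.
\]
\end{theorem}

\begin{proof}
Since $c^k$ converges and $r^k\to0$, \eqref{eq:step} and \eqref{eq:gap}
show that $\{Y_k\}$ is bounded. Let $(P,Y,Y')$ be any accumulation point of
$(P_k,Y_k,Y_{k+1})$. Passing to the limit in \eqref{eq:step},
\eqref{eq:update} and \eqref{eq:eps}, we get $\Phi(Y)=0$ and
\[
P^\top A(\bar c)P=\Lambda+[Y,\Lambda],\qquad
U(Y)^\top(\Lambda+[Y,\Lambda])U(Y)=\Lambda+[Y',\Lambda].
\]
As $\bar c$ is not a solution, $Y\ne0$. By Lemma~\ref{lem:class},
$\|Y\|<\sqrt2$ is then impossible. Together with \eqref{eq:gap} and
\begin{equation}\label{eq:excess}
\|A(\bar c)\|_F^2=\|\lambda^*\|^2+\|[Y,\Lambda]\|_F^2,
\end{equation}
this proves (i).

The same lemma shows that $\|Y\|=\sqrt2$ if and only if $Y'=-Y$, that is,
if and only if $U(Y)U(Y')=I$. Since
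$\|P_{k+2}-P_k\|=\|U(Y_k)U(Y_{k+1})-I\|$, the equivalence in (ii) follows.
Lemma~\ref{lem:class} also gives \eqref{eq:false}. If $n=2$, then
$y_2=-y_1$, and $m_{12}\ne0$ by \eqref{eq:norm}. So $\Phi(Y)=0$ forces
$y_1^2=2$.

Conversely, assume \eqref{eq:false} and put $Y=\sqrt2K$. By
Lemma~\ref{lem:class}, there is an orthogonal $P_0$ with
$P_0^\top A(\bar c)P_0=\Lambda+[Y,\Lambda]$, and $P_1=P_0U(Y)$ satisfies
$P_1^\top A(\bar c)P_1=\Lambda-[Y,\Lambda]$. Since $P_1U(-Y)=P_0$, we obtain
the required sequence. By \eqref{eq:excess}, $\bar c$ is not a solution.
\end{proof}

If $K=e_ie_j^\top-e_je_i^\top$, then $N(K)$ is obtained from $\Lambda$ by the
replacement
\begin{equation}\label{eq:triple}
(\lambda_i^*,\lambda_j^*)\longmapsto
(2\lambda_i^*-\lambda_j^*,\;2\lambda_j^*-\lambda_i^*),
\end{equation}
which triples the distance between two eigenvalues. For the closest pair,
both bounds in (i) become equalities. Thus both constants are sharp.

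When $K$ has rank four or more, it moves in a continuous family. We next
measure the set of spectra
\[
\Sigma=\{\lambda(N(K)):K\in\KK\}\subset
H:=\Bigl\{\mu\in\RS^n:\sum_i\mu_i=\sum_i\lambda_i^*\Bigr\}.
\]
For $K^2=-I$ we have $N(K)=2\Lambda-K\Lambda K^\top$. The spectra of the
related matrices $\Lambda+K\Lambda K^\top$ were determined by Chenciner and
Jim\'enez-P\'erez \cite{CJ}. They consist of double eigenvalues, and so
behave quite differently. We use the standard fact that the orthogonal
complex structures on $\RS^{2p}$ form a manifold of dimension $p(p-1)$.

\begin{lemma}\label{lem:open}
Let $n=2p\ge6$, and split $\{1,\dots,n\}$ into pairs $\{i,i'\}$. Assume that
the numbers $\nu_i=2\lambda_i^*-\lambda_{i'}^*$ are distinct and that the
sums $\lambda_i^*+\lambda_{i'}^*$ are not all equal. Let $K_0\in\KK$ satisfy
$K_0e_i=\pm e_{i'}$ for all $i$. Then $K\mapsto\lambda(N(K))$ maps every
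neighborhood of $K_0$ in $\KK$ onto a set with nonempty interior in $H$.
\end{lemma}

\begin{proof}
Let $X$ be skew-symmetric with $XK_0=-K_0X$. This means that $X_{ii'}=0$ and
$X_{i'j'}=\pm X_{ij}$, with signs fixed by $K_0$. So $X$ has one free
parameter $t_\kappa$ for each class $\kappa=\{\{i,j\},\{i',j'\}\}$ with
$j\ne i,i'$. The matrix $K=\me^{X/2}K_0\me^{-X/2}=\me^XK_0$ lies in $\KK$,
and
\[
N(K)=2\Lambda-\me^X\diag(\lambda^*_{1'},\dots,\lambda^*_{n'})\me^{-X}.
\]
For small $t$, this matrix has an eigenvalue $\mu_i(t)$ near $\nu_i$ that is
analytic in $t$. Second-order perturbation theory gives
\begin{align*}
\mu_i(t)&=\nu_i+\sum_{j\ne i}X_{ij}^2\Bigl(\lambda^*_{i'}-\lambda^*_{j'}
+\frac{(\lambda^*_{i'}-\lambda^*_{j'})^2}{\nu_i-\nu_j}\Bigr)+O(\|t\|^3)\\
&=\nu_i+\sum_{j\ne i}X_{ij}^2\,
\frac{2(\lambda^*_i-\lambda^*_j)(\lambda^*_{i'}-\lambda^*_{j'})}{\nu_i-\nu_j}
+O(\|t\|^3).
\end{align*}
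Hence $\mu(t)=\nu+\sum_\kappa t_\kappa^2v_\kappa+O(\|t\|^3)$, where
$v_\kappa$ is a nonzero multiple of
\[
(\nu_{i'}-\nu_{j'})(e_i-e_j)+(\nu_i-\nu_j)(e_{i'}-e_{j'}).
\]

We claim that a vector $f$ orthogonal to all $v_\kappa$ is constant. Write
$f_i^\pm=\frac12(f_i\pm f_{i'})$ and $\nu_i^\pm=\frac12(\nu_i\pm\nu_{i'})$.
Orthogonality means that
\[
(f_i^+-f_j^+)(\nu_i^+-\nu_j^+)=(f_i^--f_j^-)(\nu_i^--\nu_j^-),
\qquad j\ne i,i'.
\]
Replacing $j$ by $j'$ and subtracting, we find
$f_i^-/\nu_i^-=-f_j^-/\nu_j^-$. Applied to indices from three different
pairs, this gives $f^-=0$. Therefore $f_i=f_j$ whenever
$\nu_i^+\ne\nu_j^+$. The numbers
$\nu_i^+=\frac12(\lambda_i^*+\lambda^*_{i'})$ are not all equal, so $f$ is
constant.

Thus the $v_\kappa$ span a space of dimension $n-1$. At
$t=\delta(1,\dots,1)$, the derivative of $\mu$ has columns
$2\delta v_\kappa+O(\delta^2)$. For small $\delta>0$ the map $\mu$ is
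therefore a submersion into $H$ at this point, and the lemma follows.
\end{proof}

\begin{theorem}\label{th:size}
For any distinct given eigenvalues, $\Sigma$ has nonempty interior in $H$
if and only if $n$ is even and $n\ge6$.
\end{theorem}

\begin{proof}
If $K$ is singular, then some $\lambda_i^*$ is an eigenvalue of $N(K)$.
These spectra form a null set in $H$. If $K$ is invertible, then $n=2p$.
For $p\le2$ we have $p(p-1)<n-1$, and since eigenvalues are Lipschitz
functions of the matrix, we again get a null set.

Let $n=2p\ge6$. For the pairing $i'=n+1-i$, the numbers $\nu_i$ increase
strictly. So Lemma~\ref{lem:open} applies unless all sums
$\lambda_i^*+\lambda_{i'}^*$ are equal. In that case, after a shift, the
given eigenvalues are $\pm a_1,\dots,\pm a_p$ with $0<a_1<\dots<a_p$. Pair
$-a_p$ with $a_{p-1}$, pair $-a_{p-1}$ with $a_p$, and pair $-a_j$ with
$a_j$ for $j\le p-2$. The numbers $\nu_i$ are now
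\[
\pm(2a_p+a_{p-1}),\qquad\pm(2a_{p-1}+a_p),\qquad\pm3a_j\quad(j\le p-2).
\]
They are distinct, and the sums are not all equal. So
Lemma~\ref{lem:open} applies again.
\end{proof}

\section{Convergence to False Limits}

In this section, we show that false limits can attract open sets of
starting points. We begin with a $2\times2$ block. Put
\[
K_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
R(\phi)=\me^{\phi K_2/2},\qquad
S(x+\mi y)=\begin{pmatrix}-x&y\\y&x\end{pmatrix}.
\]
Then $R(\phi)^\top S(z)R(\phi)=S(z\me^{-\mi\phi})$. Suppose that the given
eigenvalues are $m\mp1$, the matrix is $mI+S(z)$, and $P=R(\phi)$. If
$z\me^{-\mi\phi}=x+\mi s$, then the Rayleigh quotients are $m\mp x$, and
\begin{equation}\label{eq:two}
Y=\tfrac12sK_2,\qquad PU(Y)=R\bigl(\phi+4\arctan(s/4)\bigr).
\end{equation}
If $z$ ranges over a line $\re z=a$ and $\sin\phi\ne0$, the exact step is
given by $x=1$. It maps $\phi$ to
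\[
\psi(\phi)=\phi+4\arctan\frac{s(\phi)}4,\qquad\text{where}\quad
s(\phi)=\frac{\cos\phi-a}{\sin\phi}.
\]
For $1<a<3$, define
\[
\alpha=\arccos(a/3),\qquad z_*=3\me^{\mi\alpha},\qquad
\phi_\pm=\alpha\pm\gamma,
\]
and let $a_*=\sqrt{75/11}$.

\begin{lemma}\label{lem:two}
The exact step from either of $\phi_\pm$ gives $z=z_*$, and $\psi$
exchanges $\phi_+$ and $\phi_-$. If $a=a_*$, then $\psi'(\phi_+)=0$,
$s'(\phi_-)\ne0$, and
\[
\sin\phi_+=2\sin\alpha,\qquad\sin\phi_-=-\tfrac43\sin\alpha,\qquad
\tan\phi_-=-\tfrac{8\sqrt2}{13}.
\]
\end{lemma}

\begin{proof}
The first assertion follows from $z_*\me^{-\mi\phi_\pm}=1\mp2\sqrt2\,\mi$
and $4\arctan(1/\sqrt2)=2\gamma$. For $a=a_*$ we have $\tan\alpha=2\sqrt2/5$.
The addition formulas give the displayed values and
$\tan\phi_+=-4\sqrt2$. From $s'=-1-s\cot\phi$ we get $s'(\phi_+)=-3/2$ and
$s'(\phi_-)=9/4$. Finally, $\psi'=1+\frac23s'$ at $\phi_\pm$.
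\end{proof}

We also need a standard fact about manifolds of fixed points.

\begin{lemma}\label{lem:normal}
Let $F$ be smooth near $x_*$, and let $\mathcal M\ni x_*$ be a submanifold
of codimension $q$ that consists of fixed points of $F$. Suppose that
$DF(x_*)$ has $q$ eigenvalues of modulus less than one, counted with
multiplicity. Then every orbit that starts close enough to $x_*$ stays in a
prescribed neighborhood of $x_*$ and converges at least R-linearly to a
point of $\mathcal M$.
\end{lemma}

\begin{proof}
Choose coordinates $(u,v)$ with $x_*=0$ and $\mathcal M=\{v=0\}$. Then
$F(u,v)=(u+O(\|v\|),T(u,v)v)$ with $T$ continuous, and $T(0,0)$ has spectral
radius less than one. In a suitable norm, $\|T\|\le\kappa<1$ near $0$. So
$v$ decreases geometrically, and the increments of $u$ have sum
$O(\|v_0\|)$.
\end{proof}

\begin{theorem}\label{th:attract}
Let $n\ge3$. There are a nonempty open set $\mathcal D$ of data
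$(A_0,\dots,A_n,\lambda^*)$ and a nonempty open set $\Omega$ of orthogonal
matrices such that, for all data in $\mathcal D$, the following hold.
\begin{enumerate}
\item[\rm(i)] The IEP has a solution with invertible Jacobian.
\item[\rm(ii)] For every $P_0\in\Omega$, the exact Cayley transform method
has invertible matrices $J(P_k)$, and it converges at least R-linearly to a
false limit $\bar c$ with $J(\bar c)$ invertible.
\item[\rm(iii)] For every $c^0$ in some nonempty open set, $A(c^0)$ has an
eigenframe in $\Omega$.
\item[\rm(iv)] If $n$ is even and $n\ge6$, then the limits in {\rm(ii)}, as
$P_0$ ranges over $\Omega$, include a nonempty open subset of the hyperplane
$\{c:\tr A(c)=\tr\Lambda\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a block diagonal problem.} Let $p=\lfloor n/2\rfloor$ and
$a=a_*$, and let $t$ be large. For $b=1,\dots,p$, put
$\lambda^*_{2b-1}=bt-1$ and $\lambda^*_{2b}=bt+1$, and let the $b$th diagonal
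block of $A(c)$ be
\[
c_{2b-1}I+S\Bigl(\frac{a_*c_{2b-1}}{bt}+\mi c_{2b}\Bigr).
\]
If $n$ is odd, add the $1\times1$ block $c_n$ and put $\lambda_n^*=(p+1)t$.
Call these data $D_*$. Note that $A_0=0$. At $R(\phi)$, the Jacobian of a
$2\times2$ block has determinant $2\sin\phi$.

This IEP is solvable. Assign $\lambda_b^*$ and $\lambda^*_{b+n-p}$ to block
$b$, and assign $\lambda^*_{p+1}$ to the last block if $n$ is odd. Since
$n-p\ge2$, the two eigenvalues assigned to a block differ by at least $t-2$.
Their mean $c_{2b-1}$ is $O(t)$, so $a_*c_{2b-1}/(bt)$ stays bounded. For
large $t$ we can therefore solve for a real $c_{2b}\ne0$, and the Jacobian at
this solution is invertible. By the implicit function theorem, (i) holds for
all data near $D_*$.

Let $G(P)$ be the orthogonal matrix produced by one exact step from $P$.
Where $J(P)$ is invertible, $G$ depends smoothly on $P$ and the data. Let
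$P_*$ and $K_0$ be block diagonal with blocks $R(\phi_-)$ and $K_2$,
followed by $1$ and $0$, respectively, if $n$ is odd. An exact step from a
block diagonal matrix sets $c_{2b-1}=bt$ and acts on each block by $\psi$.
By Lemma~\ref{lem:two}, $G^2(P_*)=P_*$, the two corrections are
$\pm\sqrt2K_0$, and both steps give the same vector $\hat c$. The
eigenvalues of $A(\hat c)$ are $bt\pm3$ and, if $n$ is odd, $(p+1)t$. They
are simple for $t>6$. The matrices $J(P_*)$, $J(G(P_*))$ and $J(\hat c)$ are
invertible.

\emph{Step 2: the derivative of $G^2$.} Let $P$ be $P_*$ or $G(P_*)$, let
$Y$ be its correction, and put $B=\Lambda+[Y,\Lambda]$ and $Z=Y/2$. Perturb
$P$ in the direction $PX$, with $X$ skew-symmetric. Then $G(P)$ moves in the
direction $G(P)X^+$, where differentiating \eqref{eq:cayley} gives
\begin{equation}\label{eq:der}
X^+=U(Y)^\top XU(Y)+(I+Z)^{-1}\,\delta Y\,(I-Z)^{-1}.
\end{equation}
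On the block diagonal directions, the derivative of $G^2$ is
$\psi'(\phi_+)\psi'(\phi_-)=0$. This accounts for $p$ zero eigenvalues.

Now let $X$ be supported on the blocks $(b,b')$ and $(b',b)$, with
$b\ne b'$. Then $[B,X]$ has zero diagonal. So $c$ does not change to first
order, and $[\delta Y,\Lambda]=[B,X]$. Hence $\delta Y$ and $X^+$ are
supported on the same blocks. The $b$th diagonal blocks of $B$ and $\Lambda$
differ from $btI$ by matrices independent of $t$. It follows that
$\delta Y=-X+O(\|X\|/t)$. As $t\to\infty$, the map \eqref{eq:der} therefore
tends to
\[
X\longmapsto(I+Z)^{-1}\bigl((I-Z)X(I+Z)-X\bigr)(I-Z)^{-1}.
\]
Let $u$ and $v$ be eigenvectors of the blocks $b$ and $b'$ of $Z$, with
eigenvalues $\mi\omega$ and $\mi\omega'$. After complexification, the limit
map multiplies the block $X_{bb'}=uv^*$ by
\[
\frac{\omega\omega'-\mi(\omega-\omega')}{(1+\mi\omega)(1-\mi\omega')}.
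\]
In the other step $Z$ changes sign, so the factor is conjugated. The
limiting eigenvalues of the two-step map are thus
\[
\frac{\omega^2\omega'^2+(\omega-\omega')^2}{(1+\omega^2)(1+\omega'^2)}.
\]
For two $2\times2$ blocks we have $\omega,\omega'=\pm1/\sqrt2$, which gives
$\frac19,\frac19,1,1$. For a $2\times2$ block and the $1\times1$ block we
get $\frac13,\frac13$. So exactly $p(p-1)$ limiting eigenvalues equal $1$,
and the rest lie in $[0,\frac13]$. Fix $t$ so large that $DG^2(P_*)$ has at
least
\[
q=\tfrac12n(n-1)-p(p-1)
\]
eigenvalues of modulus less than one.

\emph{Step 3: a manifold of fixed points.} Near $K_0$, the set $\KK$ is a
manifold of dimension $p(p-1)$. Let $(D,K)$ be near $(D_*,K_0)$, where $D$
denotes the data. Since $J(\hat c)$ is invertible, the implicit function
theorem gives a smooth $c(D,K)$ near $\hat c$ at which $A(c)$ has the same
eigenvalues as $\Lambda+\sqrt2[K,\Lambda]$. These eigenvalues are simple. So
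there is a smooth orthogonal $P(D,K)$ near $P_*$ with
\[
P(D,K)^\top A(c(D,K))P(D,K)=\Lambda+\sqrt2[K,\Lambda].
\]
The correction computed from $P(D,K)$ is $\sqrt2K$. Hence the map
$(D,K)\mapsto(D,P(D,K))$ has a smooth left inverse, and its image is locally
a submanifold $\mathcal M$ of codimension $q$. By Lemma~\ref{lem:class},
$\mathcal M$ consists of fixed points of $F(D,P)=(D,G^2(P))$, and both steps
of each cycle give the vector $c(D,K)$.

\emph{Step 4: conclusion.} By Step 2, Lemma~\ref{lem:normal} applies to $F$
at $(D_*,P_*)$. It gives an open neighborhood $\mathcal D_0\times\Omega$ on
which the even and the odd iterates $c^k$ converge at least R-linearly to a
common limit $c(D,K)$, with $K$ near $K_0$. This limit is false by
\eqref{eq:excess}, and the invertibility assertions hold by continuity. This
proves (ii). Shrink $\mathcal D_0$ so that (i) holds and
$P(D,K_0)\in\Omega$ for all $D\in\mathcal D_0$.

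If $n$ is even and $n\ge6$, the pairing $\{2b-1,2b\}$ satisfies the
assumptions of Lemma~\ref{lem:open} at $D_*$. After shrinking
$\mathcal D_0$ again, it does so on $\mathcal D_0$. All $K$ near $K_0$ have
$P(D,K)\in\Omega$, and $c\mapsto\lambda(c)$ is a diffeomorphism near
$c(D,K_0)$. So Lemma~\ref{lem:open} gives (iv).

Finally, let $\mathcal D$ consist of those $D\in\mathcal D_0$ for which
$A_0$ has simple eigenvalues and an eigenframe in $\Omega$. This set is
open. It contains the data obtained from $D_*$ by setting
$A_0=\delta P_*\Lambda P_*^\top$ with $\delta>0$ small. For
$D\in\mathcal D$, (iii) holds for all $c^0$ near $0$.
\end{proof}

The next theorem shows that the test \eqref{eq:test} does not prevent this
behavior. It concerns the inverse Toeplitz problem, which is solvable for
every real spectrum by Landau's theorem \cite{Landau}.

\begin{theorem}\label{th:back}
Let $A(c)$ be the symmetric Toeplitz matrix of order three with first row
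$c^\top$. Consider Algorithm 2.1 of \cite{LingXu} with $\xi\le\frac12$, with
the Jacobian equations solved exactly, and with any fixed admissible values
of the other parameters. There is a nonempty open set of pairs
$(\lambda^*,c^0)$ on which the following hold, however the backtracking
factors are chosen in $[\theta_{\min},\theta_{\max}]$.

All $J(P_k)$ are invertible, all steps are nonzero, and every backtracking
loop terminates. The iterates converge to a false limit $\bar c$ with
$J(\bar c)$ invertible. The convergence is R-linear but not R-superlinear.
\end{theorem}

\begin{proof}
Shifts and positive scalings commute with the iteration, except that they
may change $\overline\eta_k$. We use only that the factor in
\eqref{eq:test} lies in $[1-\theta/2,1)$. So we may take
$\lambda^*=(-3a,-1,1)^\top$, and we let $a$ be near $a_*$. In the basis
$(e_1-e_3)/\sqrt2$, $e_2$, $(e_1+e_3)/\sqrt2$,
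\begin{equation}\label{eq:toep}
A(c)=(c_1-c_3)\oplus\bigl((c_1+\tfrac12c_3)I+S(z)\bigr),\qquad
z=\tfrac12c_3+\mi\sqrt2c_2 .
\end{equation}
Hence $J(1\oplus R(\phi))$ is invertible exactly when $\sin\phi\ne0$.

\emph{Step 1: the first iteration.} Take $c^0$ near
$a_*(-1,-\frac8{13},2)^\top$. At this point $\arg z=\phi_-$ by
Lemma~\ref{lem:two}, and the eigenvalues are $-3a_*<-|z|<|z|$, where
$|z|=a_*\sqrt{297}/13$. So $P_0=1\oplus R(\phi_0)$ with $\phi_0$ near
$\phi_-$, and $\|\rho^0-\lambda^*\|$ is bounded away from zero. We require
$\phi_0\ne\phi_-$, which is an open condition. The full step gives $z$ near
$z_*$, an angle near $\phi_+$, and a residual near zero. It is therefore
accepted.

After this step, $c_1-c_3=-3a$ and $c_1+\frac12c_3=0$, and all later steps
preserve these equations. Thus $z=a+\mi y$, $P=1\oplus R(\phi)$, and
$\rho-\lambda^*=(0,-v,v)^\top$. We use the quantities
\[
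v=\re(z\me^{-\mi\phi})-1,\qquad w=\tfrac29(9-|z|^2),
\]
which are local coordinates near each of the two states $(z_*,\phi_\pm)$ and
vanish there. We have $w_1=\frac29(8-s(\phi_0)^2)$, which is nonzero because
$s'(\phi_-)\ne0$ and $\phi_0\ne\phi_-$.

\emph{Step 2: a trial point.} Below, $o(1)$ denotes a quantity that tends to
zero with $|v|+|w|+|a-a_*|$, uniformly in $\theta\in[0,1]$. A trial step
from a state near $(z_*,\phi_\pm)$ leads to a state near $(z_*,\phi_\mp)$.
It gives $y^+=y-\theta v/\sin\phi$. Since $y$ is near $3\sin\alpha$,
Lemma~\ref{lem:two} yields
\begin{equation}\label{eq:w}
w^+=w+(q_\pm+o(1))\theta v,\qquad q_+=\tfrac23,\quad q_-=-1 .
\end{equation}
By \eqref{eq:two}, $v^+=x\cos\chi+s\sin\chi-1$, where
\[
x=1+(1-\theta)v,\qquad s^2=9-\tfrac92w^+-x^2,\qquad\chi=4\arctan(s/4).
\]
At $(x,s^2)=(1,8)$ we have $\cos\chi=-\frac79$ and
$|\sin\chi|=\frac{4\sqrt2}9$. There $v^+=0$, and the partial derivatives of
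$v^+$ with respect to $x$ and $s^2$ are $-\frac79$ and $-\frac29$. Therefore
\begin{equation}\label{eq:v}
v^+=w^+-\tfrac13(1-\theta)v+O\bigl((w^+)^2+(1-\theta)^2v^2\bigr).
\end{equation}
In particular, $v=(1+o(1))w$ after every full step. This includes the first
step, for which also $x=1$.

\emph{Step 3: two consecutive iterations.} Suppose that the $k$th state is
near $(z_*,\phi_+)$, was reached by a full step, and has $w_k\ne0$. This
holds for $k=1$. By \eqref{eq:w} and \eqref{eq:v},
\[
w^+=\bigl(1+\tfrac23\theta+o(1)\bigr)w_k,\qquad
v^+=\bigl(\tfrac23+\theta+o(1)\bigr)w_k .
\]
So \eqref{eq:test} fails for $\theta\ge\frac25$ and holds for
$\theta\le\frac17$. The loop thus terminates with
$\theta_{\min}/7<\theta<\frac25$. The next iteration starts near
$(z_*,\phi_-)$, and its full step gives
\[
w_{k+2}=\Bigl(\frac{1-\theta}3+o(1)\Bigr)w_k,\qquad
\frac{v_{k+2}}{v_{k+1}}=\frac{1-\theta}{2+3\theta}+o(1).
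\]
Because $\theta>\theta_{\min}/7$, the last ratio lies in $(0,\frac12)$ once
the neighborhood is small enough. So this full step is accepted, and
\[
\tfrac16|w_k|\le|w_{k+2}|\le\tfrac12|w_k|,\qquad|w_{k+1}|\le2|w_k| .
\]
The hypothesis of Step 3 now holds for $k+2$.

By induction, $v_k\ne0$ for all $k\ge1$, and $v_k,w_k\to0$. Hence
$\rho^k\to\lambda^*$, and $c^k$ tends to the point $\bar c$ with $z=z_*$.
Since $\|c^k-\bar c\|$ is comparable to $|w_k|$, the convergence is R-linear
and not R-superlinear. Finally, $\lambda(\bar c)=(-3a,-3,3)^\top$, and
$J(\bar c)=J(1\oplus R(\alpha))$ is invertible.
\end{proof}

Theorem 3.1 of \cite{LingXu} asserts convergence of R-order greater than one
whenever the iterates have an accumulation point with invertible Jacobian.
Theorem~\ref{th:back} contradicts this. The proof in \cite{LingXu} uses
Corollary 3.2 of that paper, which assumes that $P_k$ stays close to an
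eigenframe of the accumulation point. This assumption fails here, since
$P_k$ tends to a cycle on both sides of the eigenframe. The experiments in
\cite{LingXu} are not in question. They stop on the full residual
$\|P_k^\top A(c^k)P_k-\Lambda\|_F$, which stays away from zero near a false
limit.

\section{A Modified Method}

The trouble is not that the Cayley transform only approximates the
exponential. With $U(Y)=\me^Y$, the angle in \eqref{eq:two} becomes
$\phi+s$. The equation $s=2\arctan s$ has a positive root, and for this root
$z=\me^{\mi\phi}(1+\mi s)$ is again left fixed while two angles alternate.
In this section, we instead use
\begin{equation}\label{eq:polar}
U(Y)=(I+Y)(I-Y^2)^{-1/2},
\end{equation}
the orthogonal polar factor of $I+Y$. This is the standard polar retraction
\cite{AMS}. A \emph{polar sequence} is a sequence that satisfies
\eqref{eq:step} and \eqref{eq:update} with this $U$. Formulas
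\eqref{eq:eps}, \eqref{eq:norm} and \eqref{eq:general} remain valid. In
contrast with Lemma~\ref{lem:phi}, the function $\Phi$ is now positive at
every $Y\ne0$.

\begin{lemma}\label{lem:polar}
For \eqref{eq:polar} and every real skew-symmetric $Y$,
\[
\Phi(Y)\ge\frac{\|[Y,\Lambda]\|_F^2}{2(1+\|Y\|^2)}.
\]
\end{lemma}

\begin{proof}
Here $\zeta_j=(1+\mi y_j)/(1+y_j^2)^{1/2}$. Put $d=d_{jl}$ and
$L=(1+y_j^2)^{1/2}(1+y_l^2)^{1/2}$. By the arithmetic-geometric mean
inequality, $L\le1+y_jy_l+d^2/2$. Hence
\[
\re\bigl(\bar\zeta_j\zeta_l(1+\mi d)\bigr)-1=\frac{1+y_jy_l+d^2-L}{L}
\ge\frac{d^2}{2L}\ge\frac{d^2}{2(1+\|Y\|^2)} .
\]
The lemma follows from \eqref{eq:norm} and \eqref{eq:general}.
\end{proof}

The following theorem shows that, for polar sequences, the Rayleigh
quotients do measure the eigenvalue error. Recall the computable quantity
$\varepsilon_k$ from \eqref{eq:eps}.

\begin{theorem}\label{th:polar}
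In any polar sequence, $\varepsilon_k\le g^2/2$ implies that
\begin{equation}\label{eq:bound}
\|[Y_k,\Lambda]\|_F^2\le4\varepsilon_k,\qquad
\|\lambda(c^{k+1})-\lambda^*\|\le\|r^k\|+\frac{2\sqrt2}{g}\,\varepsilon_k .
\end{equation}
In particular, polar sequences have no false limits.

Suppose, moreover, that the sequence is exact, and that $c^k\to c^*$ and
$\rho^k\to\lambda^*$ along some subsequence. Then $c^*$ is a solution. If
$J(c^*)$ is invertible, the whole sequence converges to $c^*$ with R-order
at least two.
\end{theorem}

\begin{proof}
Let $T=\|[Y_k,\Lambda]\|_F^2$. By Lemma~\ref{lem:polar}, \eqref{eq:eps} and
\eqref{eq:gap},
\[
T\le2\varepsilon_k(1+\|Y_k\|^2)\le2\varepsilon_k+\varepsilon_kT/g^2
\le2\varepsilon_k+T/2 .
\]
This gives the first bound.

Let $\mu=\lambda(\Lambda+[Y_k,\Lambda])$. By Schur's theorem \cite{HJ}, the
eigenvalues of a symmetric matrix majorize its diagonal. So the numbers
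$\sigma_i=\sum_{j\le i}(\lambda_j^*-\mu_j)$ are nonnegative, and
$\mu-\lambda^*=\sum_{i<n}\sigma_i(e_{i+1}-e_i)$. Therefore
\[
T=\|\mu\|^2-\|\lambda^*\|^2\ge2(\lambda^*)^\top(\mu-\lambda^*)
\ge2g\sum_{i<n}\sigma_i\ge\sqrt2\,g\,\|\mu-\lambda^*\| .
\]
The Hoffman--Wielandt inequality $\|\lambda(B)-\lambda(C)\|\le\|B-C\|_F$
\cite{HJ} and \eqref{eq:step} give $\|\lambda(c^{k+1})-\mu\|\le\|r^k\|$.
The second bound follows. If $c^k$ converges and $\rho^k\to\lambda^*$, then
$r^k\to0$ and $\varepsilon_k\to0$, so the limit is a solution.

Now let the sequence be exact. Along the given subsequence
$\varepsilon_{k-1}\to0$. So \eqref{eq:bound} shows that $Y_{k-1}\to0$ along
it, and that $c^*$ is a solution. Since $U(Y)=I+Y+O(\|Y\|^2)$,
\begin{equation}\label{eq:quad}
P_k^\top A(c^k)P_k=\Lambda+O(\|Y_{k-1}\|^2).
\end{equation}
Along a further subsequence, $P_k$ therefore tends to an eigenframe $Q$ of
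$A(c^*)$. If $J(c^*)$ is invertible, then $J(P)^{-1}$ is bounded on a ball
about $Q$. Subtracting \eqref{eq:quad} from \eqref{eq:step} gives
\[
P_k^\top\bigl(A(c^{k+1})-A(c^k)\bigr)P_k-[Y_k,\Lambda]=O(\|Y_{k-1}\|^2).
\]
Comparing first the diagonal and then the off-diagonal entries, we obtain a
constant $C$ such that
\[
\|c^{k+1}-c^k\|+\|Y_k\|\le C\|Y_{k-1}\|^2
\]
whenever $P_k$ lies in the ball and $\|Y_{k-1}\|\le1$. Also
$\|P_{k+1}-P_k\|\le\|Y_k\|$. Start from a sufficiently large index of the
subsequence. By induction, all later $P_k$ stay in the ball, and $\|Y_k\|$
tends to zero quadratically. Hence $c^k$ converges with R-order at least
two, and its limit is $c^*$.
\end{proof}

In particular, if \eqref{eq:polar} is used in the algorithm of
\cite{LingXu}, then $\rho^k\to\lambda^*$ implies $\lambda(c^k)\to\lambda^*$.
We do not claim that the modified method converges from every starting
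point.

\section{Examples}

In this section, we illustrate the results with two Toeplitz examples. Both
are derived from the formulas above rather than from floating-point
experiments.

\medskip
EXAMPLE 1. Let $n=3$, $h=\sqrt{11/3}$ and $\lambda^*=(-15,-h,h)^\top$. By
\eqref{eq:toep}, the vector $(-5,\sqrt{25+5h},h-5)^\top$ is a solution.
Start the exact Cayley transform method from $c^0=(-5,-40/13,10)^\top$. After
division by $h$, this is the case $a=a_*$, $\phi_0=\phi_-$ of Section 4.
Hence, for all $k\ge1$,
\[
A(c^k)=\begin{pmatrix}-5&2&10\\2&-5&2\\10&2&-5\end{pmatrix},\qquad
\rho^k=\lambda^*,\qquad\lambda(c^k)=(-15,-3h,3h)^\top .
\]
All Jacobians are invertible, the iterates stand still, and the Rayleigh
quotients are exact. Yet two eigenvalues are three times too large. The
polar method produces the same $c^1$, but it gives
$\rho^1=(-15,-\frac73h,\frac73h)^\top$, so the error is visible.

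\medskip
EXAMPLE 2. For the Toeplitz family of any order, Landau's theorem
\cite{Landau} realizes every spectrum in $\Sigma$. So
Theorem~\ref{th:limits} yields false limits for every choice of distinct
eigenvalues. For instance, Example 1 of \cite{LingXu} has
\[
\lambda^*=(-5.2361,\,-1.5876,\,-0.7639,\,-0.5555,\,18.1431)^\top .
\]
By \eqref{eq:triple}, every symmetric Toeplitz matrix with eigenvalues
\[
(-5.2361,\,-1.5876,\,-0.9723,\,-0.3471,\,18.1431)^\top
\]
is a stationary point of some exact Cayley sequence. If $n$ is even and
$n\ge6$, Theorem~\ref{th:size} and the continuity of eigenvalues give more.
For any distinct given eigenvalues, such stationary points include a
nonempty open subset of the hyperplane $c_1=\frac1n\sum_i\lambda_i^*$. We
make no claim about the stability of the points in this example.

\end{document}
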